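# Smoothed Lower Bounds for Gradient Fields: A Non-Symmetric Random Perturbation Can Make an Easy Variational Inequality Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias, Dagan, Daskalakis, Yao and Zampetakis studied variational inequalities on the $n$-dimensional unit ball in which a worst-case smooth map receives a random affine perturbation $Dx+e$. For Gaussian perturbations of small magnitude $\sigma$, their algorithms reach accuracy $\Theta(\sigma)$ with $\sigma^{-O(n)}$ queries. We show that this is optimal up to the constant in the exponent, even if the unperturbed map is the gradient of a nonconvex function whose first three derivatives are bounded by $1$.

Before it is perturbed, such an instance can be solved to that accuracy with $O(\sigma^{-2})$ queries in any dimension. After it is perturbed, $\sigma^{-\Omega(n)}$ queries can be necessary to reach accuracy $c\sigma$, for a constant $c>0$. This holds for all small $\sigma$ and large $n$, even for randomized algorithms that know $D$ and $e$. For fixed small $\sigma$, the problem is also PPAD-hard under randomized reductions.

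The query bound extends to sub-Gaussian entries and to every fixed correlation less than $1$ between $D_{ij}$ and $D_{ji}$. At correlation $1$ the problem stays easy. The proof shows that zeros are hard to find for fields that are gradients in all but one coordinate, and that a potential fixed in advance can extract the missing component from the noise.

## 1 Introduction

Variational inequalities include two problems of very different difficulty. For a general Lipschitz map on the unit ball they are equivalent to Brouwer fixed points, and constant accuracy takes exponentially many queries [HPV89, Rub16]. For a gradient field they ask for a stationary point, and gradient methods reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ queries in every dimension.

Attias et al. [ADD+25] examined the general problem through smoothed analysis [ST04]. Their main example adds a random affine map to a worst-case instance. They bound the cost of cover-based search and of the predictor–corrector homotopy method, and both bounds are exponential in the dimension.

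They also prove an exponential lower bound. It begins with Rubinstein's hard map and checks that a small random shift leaves it hard. This leaves room for a more refined theory, in which the smoothed cost depends on the difficulty of the unperturbed instance. The noise is independent of the instance, so one may hope that it cannot create hardness.

**Question 1.1.** Can the exponential smoothed bounds be improved when the unperturbed map is a smooth gradient field?

**This Work.** We answer this question in the negative. Our contributions are the following.

- **Query lower bound (Theorem 1.4).** Perturbed gradient fields need $\sigma^{-\Omega(n)}$ queries at accuracy $c\sigma$, where $\sigma$ is the magnitude of the noise. This matches both algorithms of [ADD+25] up to the constant in the exponent.
- **Computational hardness (Theorem 1.5).** For a small constant $\sigma$, the same problem is PPAD-hard under randomized reductions.
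- **One non-gradient coordinate suffices (Theorem 2.1).** We embed End-of-Line, at constant accuracy, in a smooth field that agrees with a gradient in all coordinates but one.

### 1.1 Main Results

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^n$. Matrices and higher derivatives carry the operator norm.

**Definition 1.2 (Variational inequality).** A point $x\in\mathcal B$ is an *$\varepsilon$-solution* for $F:\mathcal B\to\mathbb R^n$ if
$$\operatorname{gap}_F(x):=\max_{y\in\mathcal B}\langle F(x),y-x\rangle=\|F(x)\|-\langle F(x),x\rangle\le\varepsilon .$$

Let $\mathcal F_n$ be the set of $C^\infty$ functions $f:\mathbb R^n\to\mathbb R$ whose derivatives of orders $1,2,3$ have norm at most $1$ on $\mathcal B$. An adversary picks $f\in\mathcal F_n$. Then $D$ and $e$ are drawn, and the instance is
$$F(x)=-\nabla f(x)+Dx+e. \tag{1}$$

**Assumption 1.3 (Random affine perturbation).** We have $D_{ij}=\sigma\Delta_{ij}/\sqrt n$ and $e_i=\sigma E_i/\sqrt n$. The pairs $(\Delta_{ij},\Delta_{ji})$ with $i<j$, the entries $\Delta_{ii}$, and the entries $E_i$ are mutually independent. All these variables are centered and have sub-Gaussian norm at most $\Lambda$. For $i\ne j$,
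$$\mathbb E\,\Delta_{ij}^2=1,\qquad \mathbb E\,\Delta_{ij}\Delta_{ji}=\varrho,\qquad \mathbb E\,E_i^2=\beta .$$

The i.i.d. model of [ADD+25, Example 1.12] has $\varrho=0$. The matrix $D$ is symmetric when $\varrho=1$.

In the lower bound, the algorithm receives $D$ and $e$ for free. A *query* returns the value and all derivatives of $f$ at one point, so it also determines $F$ and its Jacobian there.

**Theorem 1.4 (Query lower bound).** Fix $\Lambda$, $\beta$ and $\varrho<1$. There are constants $c,\sigma_0,n_0>0$ such that the following holds under Assumption 1.3 for all $0<\sigma\le\sigma_0$ and $n\ge n_0$. For every randomized algorithm that makes at most $\sigma^{-n/120}$ queries, there is an $f\in\mathcal F_n$ on which it returns a $c\sigma$-solution of (1) with probability at most $\exp(-cn)$.

The probability is over the perturbation and the algorithm's coins. The function $f$ may depend on $\sigma,\Lambda,\beta,\varrho$, but not on the realized $D$ and $e$.

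For the computational version, $f$ is given by a program that evaluates $f$ and $\nabla f$ to any requested precision within a stated polynomial time bound.

**Theorem 1.5 (PPAD-hardness).** In the setting of Theorem 1.4, let $\sigma\le\sigma_0$, $\beta$ and $\varrho<1$ be fixed rationals. Suppose that the perturbation can be sampled to any precision in polynomial time. Suppose also that a polynomial-time algorithm finds a $c\sigma$-solution of (1) with probability $1/\operatorname{poly}(n)$ for every $f\in\mathcal F_n$ given by such a program. Then every problem in PPAD can be solved in randomized polynomial time.

The conditions $\varrho<1$ and $\varepsilon=O(\sigma)$ are both needed, by a standard descent argument.

**Proposition 1.6 (Easy cases).** Let $f\in\mathcal F_n$, $0<\varepsilon\le1$ and $\|D\|+\|e\|\le1$. If $D$ is symmetric, or if $\varepsilon\ge4(\|D\|+\|e\|)$, then $O(\varepsilon^{-2})$ evaluations of $F$ suffice to find an $\varepsilon$-solution of (1).

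With high probability $\|D\|+\|e\|=O(\sigma)$. Conditioned on this event, and if the $E_i$ have bounded densities, the cover-based algorithm of [ADD+25, Theorem 1.13] makes $O(1/\sigma)^n(1+\log(1/\varepsilon))$ queries in expectation. For Gaussian noise, small $\sigma$, large $n$ and a large enough constant $C$, we obtain the following picture on $\mathcal F_n$.

| Perturbation | Accuracy | Queries |
|---|---|---|
| none, or $D$ symmetric | $c\sigma$ | $O(\sigma^{-2})$ |
| i.i.d. entries | $C\sigma$ | $O(\sigma^{-2})$ |
| i.i.d. entries | $c\sigma$ | $\sigma^{-\Theta(n)}$ |

We have not optimized the constant $1/120$. Our functions are nonconvex, and we leave the case of convex $f$ open.

### 1.2 Proof Overview for Theorem 1.4

**A hard field with one non-gradient coordinate.** Lower bounds for fixed points use a field that pushes along an exponentially long hidden path. The gradient of a bounded function cannot do this with a force of constant size.

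We make the path wind around a circle in two coordinates $(p_1,p_2)$, once per edge of an End-of-Line graph. A force of size $p_1$ in the direction of $p_2$ does positive work on every turn, so it can drive the whole path. This leads to a hard field of the form
$$\nabla\Psi+u\nabla w,$$
where $u$ is a bounded scalar function and $w$ is essentially the coordinate $p_2$.

**Extracting the force from the noise.** The term $u\nabla w$ must come from the perturbation. On any fixed plane, however, $D$ has size $O(\sigma/\sqrt n)$ and a random sign. We rely on a quantity that concentrates: the *norm* of $Dx+e$ on a large block of coordinates.

Take $\sigma=1$ and $\varrho=0$. We add a scalar $a$ and a vector $z$ of dimension $\Theta(n)$. A stiff quadratic penalty makes $a^2$ close to an affine function of $u$. A second penalty, $K\|z\|^2/(2w)$, holds $z$ near zero against the noise $g_z$ acting on it.

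At a solution $z\approx wg_z/K$, so the second penalty exerts the force $\|g_z\|^2\nabla w/(2K)$ on the remaining coordinates. By concentration, $\|g_z\|^2$ is nearly an affine function of $a^2$, and hence of $u$. This produces $u\nabla w$ up to a gradient, which we subtract.

For general $\varrho$, the vector $z$ also pushes back on $a$. This reaction cancels a fraction $\varrho$ of the non-gradient force. The construction therefore works whenever $\varrho<1$.

### 1.3 Further Related Work

Embedding a hidden path in a vector field is due to Hirsch, Papadimitriou and Vavasis [HPV89]. We use Rubinstein's device of storing an edge in two blocks of an error-correcting code [Rub16]. The expression $\nabla\Psi+u\nabla w$ is known in fluid mechanics as a Clebsch representation.

Bernasconi et al. [BCCH26] prove exponential query bounds for min-max optimization and for smooth fixed-point problems with Jacobian queries. For exact gradient fields, the dimension-free rate $\varepsilon^{-2}$ is optimal on $\mathbb R^n$ [CDHS20]. Finding constrained stationary points at exponentially small accuracy is CLS-complete [FGHS23].

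The smoothed lower bounds of [CDT09, BBHR20, ADD+25] show that hard instances remain hard after perturbation. In ours, every unperturbed instance is easy at the accuracy in question. Recent work gives settings in which perturbation speeds up gradient descent [CC26], and settings in numerical linear algebra in which no oblivious perturbation helps [DMMM26].

In the mean-field theory of spin systems with asymmetric bonds, a random coupling acts as a noise whose size depends on the state, plus a reaction proportional to the symmetry of the coupling [CS87]. Section 3 uses an elementary static form of this effect.

**Organization.** Section 2 constructs the hard field. Section 3 simulates it by a perturbed gradient. Section 4 proves the results stated above.

## 2 A Hard Field That Is a Gradient in All but One Coordinate

In this section, $C$ denotes an absolute constant that may change from line to line.

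### 2.1 Notation and Statement

An *End-of-Line* instance is a directed graph without loops in which all in-degrees and out-degrees are at most one. A distinguished vertex $0$ has an outgoing edge and no incoming edge. A *solution* is any other vertex of total degree one. The problem is PPAD-complete when the graph is given by circuits [Pap94].

Fix $R\ge4$. Assign to the vertices *codewords* $c_v\in\mathbb R^m$ with
$$c_0=0,\qquad \|c_v\|\le R,\qquad \|c_v-c_{v'}\|\ge4\quad(v\ne v').$$
We work with points $X=(p,h,y)\in\mathbb R^2\times\mathbb R\times\mathbb R^{2m}$, and view $y$ as two blocks in $\mathbb R^m$. A vertex is a *candidate* of $X$ if its codeword is within distance $3/2$ of one of these blocks. Every point has at most two candidates.

Fix a $C^\infty$ step function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'>0$ on $(0,1)$. Define
$$w(X)=4+p_2\,s(3-p_2)\,s(3+p_2),$$
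$$\Psi_0(X)=-\frac{h^2}{2}-\frac\delta2\left(\|p-(1,0)\|^2+\frac{\|y\|^2}{R^2}\right).$$
Thus $1\le w\le7$. Moreover, $w=4+p_2$ for $|p_2|\le2$, and $\nabla w=0$ for $|p_2|\ge3$. The only critical point of $\Psi_0$ is $X_0=((1,0),0,0)$.

**Theorem 2.1.** There are absolute constants $\delta,\eta_0\in(0,1/2]$ with the following property. For every instance and choice of codewords, there are $C^\infty$ functions $\Psi,u$ and closed sets $\mathcal T_v$, one for each non-isolated vertex, such that:

**(a)** Each $\mathcal T_v$ lies in $\{\|X\|\le CR,\ \|p\|\le3/2\}$. Outside these sets, $\Psi=\Psi_0$ and $u=0$. Everywhere, $|u|\le18$, and the derivatives of order $j\le3$ of $\Psi-\Psi_0$ and of $u$ have norm at most $CR^j$.

**(b)** Near any point $X$, the functions $\Psi$ and $u$ are determined by the edges at the candidates of $X$. If $X\in\mathcal T_v$, then $v$ is a candidate of $X$.

**(c)** For $|\eta|,|\eta'|\le\eta_0$, put
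$$V_{\eta,\eta'}=\nabla\Psi+(u+\eta)\nabla w+\eta'\nabla u .$$
If $\|V_{\eta,\eta'}(X)\|<\eta_0/R^2$, then $X\in\mathcal T_v$ for some solution $v$.

The field $V_{0,0}$ differs from $\nabla\Psi$ only in the coordinate $p_2$. The parameters $\eta,\eta'$ will absorb the errors of Section 3.

### 2.2 The Construction

**Tubes.** Write $p=r(\cos t,\sin t)$ with $t\in[-\pi,\pi]$. For a non-isolated vertex $v$, let $v^-$ and $v^+$ be its predecessor and successor. A missing neighbor is replaced by $v$ itself. Set
$$\Gamma_v(t)=\Big(c_v+s(-t-1)(c_{v^-}-c_v),\ \ c_v+s(t-1)(c_{v^+}-c_v)\Big),$$
$$q=4(r-1)^2+\|y-\Gamma_v(t)\|^2,\qquad \chi=s(1-q).$$
The *tube* $\mathcal T_v$ consists of the points with $q\le1$ and $-1\le h\le3$.

For every $t$, at least one block of $\Gamma_v(t)$ equals $c_v$: the first if $t\ge-1$, and the second if $t\le1$. Distinct tubes are therefore disjoint away from $t=\pm\pi$. There, the end of $\mathcal T_v$ meets the beginning of $\mathcal T_{v'}$ exactly when $v\to v'$ is an edge. In that case both curves are locally constant and equal to $(c_v,c_{v'})$.

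**Profiles.** Let
$$\varphi(h)=3(h+1)\,s(h+1)\,s(3-h).$$
This function is positive on $(-1,3)$, zero elsewhere, and at most $12$. It is nondecreasing on $(-\infty,0]$ and has slope $3$ on $[0,2]$. Hence
$$\varphi'(h)>h\qquad\text{for all }h\le2. \tag{2}$$
Next let
$$\alpha(h)=\varphi(h)s(h-1),\qquad \gamma(h)=s(h-2)-s(2-h).$$
Then $\alpha$ is positive exactly on $(1,3)$, with $\alpha(2)=9$ and $\alpha'(2)=3$. The function $\gamma$ has the sign of $h-2$, and $\gamma'(2)=0$.

For $v\ne0$, put $\gamma_v=\gamma$ and
$$\alpha_v(t,h)=\begin{cases}\alpha(h)&\text{if $v$ has both edges,}\\ s(t+1)\,\alpha(h)&\text{if $v$ has no incoming edge,}\\ s(1-t)\,\alpha(h)&\text{if $v$ has no outgoing edge.}\end{cases}$$
For the vertex $0$, put
$$\alpha_0(t,h)=s(t+1)\,\varphi(h)\,\big[1-s(t)\big(1-s(h-1)\big)\big],$$
$$\gamma_0(t,h)=s(h-2)-s(t)\,s(2-h).$$
The pair $(\alpha_0,\gamma_0)$ agrees with $(\alpha,\gamma)$, together with all derivatives, when $t\ge1$. The same is true when $t\ge0$ and $h\ge2$.

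Finally, let $k(t)$ be a small positive multiple of $-\sin(2t)\,s(1-4\cos^2t)$. It is periodic and vanishes on $[-1,1]$. Its derivative is positive near $\pm\pi/2$, and $\cos^2t$ is bounded below elsewhere. So we can fix the multiple such that
$$k'(t)+r^2\cos^2t>0\qquad\text{for all $t$ and all }r\ge1/2. \tag{3}$$

**The functions.** On $\mathcal T_v$, define
$$\Psi=\Psi_0+\chi\,\alpha_v\,\big(1+\gamma_v\,k(t)\big),\qquad u=\chi\,\alpha_v\,\gamma_v\,p_1 .$$
Outside the tubes, set $\Psi=\Psi_0$ and $u=0$.

### 2.3 Proof of Theorem 2.1

**Parts (a) and (b).** The product $\chi\alpha_v$ vanishes to all orders where $q=1$ or $h\in\{-1,3\}$. Near $t=\pm\pi$, either $\alpha_v=0$, or the tube continues into that of a neighbor with identical formulas. Thus $\Psi$ and $u$ are smooth. Also $|u|\le12\cdot\frac32=18$.

Put $\xi=y-\Gamma_v(t)$. On a tube, the map $X\mapsto(r,t,h,\xi)$ has derivatives of orders $1,2,3$ bounded by $CR$. Each of $\Psi-\Psi_0$ and $u$ is one of four fixed smooth functions of $(r,t,h,\|\xi\|^2)$. The chain rule now gives (a).

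If $\mathcal T_v$ meets the ball of radius $1/2$ around $X$, then a block of $y$ is within $3/2$ of $c_v$. This gives (b).

**Part (c).** Suppose that $X$ lies in no tube of a solution. We bound $\|V_{\eta,\eta'}(X)\|$ from below in three cases.

*Case 1: along the path.* Suppose $X\in\mathcal T_v$ and $h\ge1$. If $v=0$, suppose in addition that $t\ge1$, or that $t\ge0$ and $h\ge2$. The profiles and their derivatives at $X$ are then those of $\alpha$ and $\gamma$.

In the coordinates $(r,t,h,\xi)$, consider the one-form
$$\omega=\mathrm d\Big(-\frac{h^2}2+\chi\alpha(1+\gamma k)\Big)+\chi\alpha\gamma\,p_1\,\mathrm dp_2 .$$
Here $\chi$ does not depend on $t$, and $p_1\,\mathrm dp_2=r\cos t\,(\sin t\,\mathrm dr+r\cos t\,\mathrm dt)$. We check that $\omega\ne0$.

- If $\chi\alpha\gamma\ne0$, the coefficient of $\mathrm dt$ is $\chi\alpha\gamma\,(k'+r^2\cos^2t)$. It is nonzero by (3).
- If $\chi\alpha=0$, then $\mathrm d(\chi\alpha)=0$, because $\chi\alpha$ is smooth and nonnegative. Hence $\omega=-h\,\mathrm dh\ne0$.
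- If $\chi\alpha>0$ and $\gamma=0$, then $h=2$ and $\omega=9\,\mathrm d\chi+(3\chi-2)\,\mathrm dh$. For $0<q<1$, the form $\mathrm d\chi$ is nonzero and involves only $\mathrm dr$ and $\mathrm d\xi$. For $q=0$, we get $\omega=\mathrm dh$.

The norm of the coefficient vector of $\omega$ is a fixed continuous function of $(r,t,h,\|\xi\|)$ on a compact set. It is therefore at least an absolute constant $c_1>0$.

The one-form corresponding to $V_{\eta,\eta'}$ is
$$\omega-\frac\delta2\,\mathrm d\Big(\|p-(1,0)\|^2+\frac{\|\Gamma_v(t)+\xi\|^2}{R^2}\Big)+\eta\,\mathrm dp_2+\eta'\,\mathrm du .$$
Since $\|\Gamma_v\|,\|\Gamma_v'\|\le CR$, the added terms have coefficient norm at most $C(\delta+\eta_0)$. Fix $\delta$, and take $\eta_0$ small, so that this is at most $c_1/2$.

The resulting coefficient vector is $J^\top V_{\eta,\eta'}$, where $J$ is the Jacobian of $(r,t,h,\xi)\mapsto X$. As $\|J\|\le CR$, we obtain $\|V_{\eta,\eta'}\|\ge c_1/(2CR)$.

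*Case 2: the start of the path.* Suppose $X\in\mathcal T_0$, and either $-1\le t\le0$, or $0\le t\le1$ and $h\le2$. In this region $\Gamma_0=0$ and $k=0$, so $R$ enters only through $\Psi_0$. Let $V^*_{\eta,\eta'}$ be the field obtained by replacing $R$ with $1$.

The coefficient of $\mathrm dt$ in the one-form of $V^*_{0,0}$ is
$$\chi\big(\partial_t\alpha_0+\alpha_0\gamma_0\,r^2\cos^2t\big)-\delta r\sin t .$$
For $t<0$ we have $\partial_t\alpha_0\ge0$ and $\gamma_0\ge0$, so the coefficient is positive. For $t>0$ and $h\le2$ we have $\partial_t\alpha_0\le0$ and $\gamma_0\le0$, so it is negative.

For $t=0$ we have $\alpha_0=\varphi$ and $\partial_t\alpha_0=0$. The $r$- and $y$-components are
$$-\big(8\varphi\,s'(1-q)+\delta\big)(r-1)\qquad\text{and}\qquad-\big(2\varphi\,s'(1-q)+\delta\big)y .$$
Both vanish only if $q=0$. At such a point the $h$-component is $\varphi'(h)-h$. This is positive for $h\le2$ by (2), and equals $-3$ at $h=3$. For $2<h<3$, the coefficient of $\mathrm dt$ is $\varphi(h)s(h-2)>0$.

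Thus $V^*_{0,0}$ has no zero in the region. Its norm is a fixed continuous function of $(r,t,h,\|y\|)$ on a compact set. After decreasing $\eta_0$, we get $\|V^*_{\eta,\eta'}\|\ge c_2$ for an absolute constant $c_2>0$.

Now restore $R$. Only the $y$-component changes, and it becomes
$$-\Big(2\alpha_0\,(1+\eta'\gamma_0p_1)\,s'(1-q)+\frac{\delta}{R^2}\Big)y .$$
The first summand is nonnegative, since $|\eta'\gamma_0p_1|\le3/4$. So this component shrinks by a factor of at most $R^2$, and $\|V_{\eta,\eta'}\|\ge c_2/R^2$.

*Case 3: all other points.* Now $X$ is outside the tubes, or it lies in a tube at a point where $\alpha_v=0$. In both situations $V_{\eta,\eta'}=\nabla\Psi_0+\eta\nabla w$.

Cases 1 and 2 cover the part of $\mathcal T_0$ with $|t|\le1$, which contains the ball of radius $1/4$ around $X_0$. Hence $\|X-X_0\|\ge1/4$. With $R$ replaced by $1$, the field has norm at least $\delta/4-C\eta_0\ge\delta/8$, for small $\eta_0$. Restoring $R$ divides the $y$-component by $R^2$. Therefore $\|V_{\eta,\eta'}\|\ge\delta/(8R^2)$.

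Decreasing $\eta_0$ once more makes all three bounds at least $\eta_0/R^2$. ∎

## 3 Simulating the Hard Field by a Perturbed Gradient

Let $n\ge40$ and set
$$m=\lfloor n/5\rfloor,\qquad N=n-2m-4,\qquad \vartheta=N/n\in[1/2,1].$$
Let $K$ be a large constant, and put $\kappa=(KR)^{-2}$. We write points of $\mathbb R^n$ as
$$x=(a,z,\kappa X),\qquad a\in\mathbb R,\quad z\in\mathbb R^N,\quad X\in\mathbb R^{2m+3}.$$
The subscripts $a,z,X$ denote the corresponding blocks of a vector. Gradients of functions of $X$ are taken with respect to $X$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Lambda,\beta,\varrho$. They do not depend on $K,R,\sigma,n$. We choose $K$ large in terms of these constants.

### 3.1 High-Probability Bounds for the Perturbation

Put $\bar D=D/\sigma$ and $\bar e=e/\sigma$. Let $b,b',b''\in\mathbb R^N$ be the $z$-blocks of the first column of $\bar D$, the first row of $\bar D$, and $\bar e$, respectively.

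**Lemma 3.1.** There is a constant $C_0=C_0(\Lambda)$ such that the following event $\mathcal E$ has probability at least $1-O(\exp(-\Omega(n/K^4)))$.

1. $\|\bar D\|+\|\bar e\|\le C_0$.
2. $|\bar D_{11}|\le K^{-2}$ and $|\bar e_1|\le K^{-2}$.
3. Each of the following has absolute value at most $1/K$:
$$\|b\|^2-\vartheta,\quad \|b''\|^2-\beta\vartheta,\quad \langle b,b'\rangle-\varrho\vartheta,\quad \langle b,b''\rangle,\quad \langle b',b''\rangle .$$

**Proof.** Consider a matrix with at most $n$ rows and columns and independent centered entries of sub-Gaussian norm at most $\Lambda$. Its norm is $O(\Lambda\sqrt n)$ with probability at least $1-2\exp(-n)$ [Ver18, Theorem 4.4.5]. Applying this to $E$, to the upper triangular part of $\Delta$, and to its strictly lower triangular part gives item 1.

Item 2 is the sub-Gaussian tail bound.

Each quantity in item 3 is $1/n$ times a sum of $N$ independent centered variables of sub-exponential norm $O(1)$. By Bernstein's inequality [Ver18, Theorem 2.8.1], it exceeds $1/K$ in absolute value with probability at most $2\exp(-\Omega(n/K^2))$. ∎

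### 3.2 The Potential

Take $\Psi,u,w$ from Section 2, and define
$$A=\sqrt{\frac18+\frac{u}{288}},\qquad W=w\Big(\beta+\varrho A^2+\frac{1-\varrho}8\Big),\qquad \mu=\frac{\vartheta(1-\varrho)}{576K}.$$
Since $|u|\le18$, we have $1/4\le A\le7/16$. Since $\varrho<1$, we have $\mu=\Theta(1/K)$. Differentiating $W$ gives the identity
$$\frac{\vartheta}{2K}\Big[(\beta+A^2)\nabla w+\varrho\,w\,\nabla(A^2)-\nabla W\Big]=\mu\,u\,\nabla w. \tag{4}$$

Our function is $f=-\sigma\Phi$, where
$$\Phi(x)=\mu\Psi(X)-\frac{\vartheta}{2K}W(X)-\frac K2\big(a-A(X)\big)^2-\frac{K\|z\|^2}{2w(X)}. \tag{5}$$
It does not depend on $D$ or $e$.

Write $\bar F=F/\sigma$ and $g=\bar Dx+\bar e$. On $\mathcal E$ we have $\|g\|\le C_0$ throughout $\mathcal B$. The blocks of $\bar F$ satisfy
$$\bar F_a=-K(a-A)+g_a,\qquad \bar F_z=-\frac Kw\,z+g_z, \tag{6}$$
$$\kappa(\bar F_X-g_X)=\mu\nabla\Psi-\frac{\vartheta}{2K}\nabla W+K(a-A)\nabla A+\frac{K\|z\|^2}{2w^2}\nabla w. \tag{7}$$

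### 3.3 Correctness Analysis

We first show that the boundary of the ball creates no additional solutions.

**Lemma 3.2.** For large $K$, on the event $\mathcal E$, every $x\in\mathcal B$ satisfies $\operatorname{gap}_F(x)\ge\|F(x)\|/4$.

**Proof.** We show that each block of $x$ is either short or has negative inner product with the same block of $\bar F$.

If $|a|>1/2$, then $a-A$ has the sign of $a$ and absolute value at least $1/16$. By (6), $\bar F_a\,a<0$.

If $\|z\|>1/8$, then (6) gives $\langle\bar F_z,z\rangle\le-K\|z\|^2/7+C_0\|z\|<0$.

If $\|\kappa X\|>1/8$, then $X$ is outside the tubes by Theorem 2.1(a). Near $X$, we then have $\Psi=\Psi_0$, $A$ is constant, and $W=(\beta+1/8)w$. From the definitions,
$$|\langle\nabla w,X\rangle|=O(1),\qquad \langle\nabla\Psi_0,X\rangle\le-\frac{\delta\|X\|^2}{2R^2}+\frac\delta2 .$$
Since $\|X\|>K^2R^2/8$, equation (7) gives
$$\langle\bar F_X,\kappa X\rangle\le-\frac{\mu\delta\|X\|^2}{2R^2}+O(K)\le-\Omega(K^3)+O(K)<0 .$$

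Summing over the blocks yields $\langle\bar F,x\rangle\le\big(\frac12+\frac18+\frac18\big)\|\bar F\|$. ∎

**Lemma 3.3.** For large $K$, on the event $\mathcal E$, every $\frac{\sigma}{4K^2}$-solution $x=(a,z,\kappa X)$ has $X\in\mathcal T_v$ for some End-of-Line solution $v$.

**Proof.** By Lemma 3.2, $\|\bar F(x)\|\le K^{-2}$. Put $\tilde g=g-\bar F(x)$, so that $\|\tilde g\|=O(1)$. Equations (6) and (7) become
$$a=A+\frac{\tilde g_a}{K},\qquad z=\frac wK\,\tilde g_z, \tag{8}$$
$$\mu\nabla\Psi-\frac{\vartheta}{2K}\nabla W+\tilde g_a\nabla A+\frac{\|\tilde g_z\|^2}{2K}\nabla w=-\kappa\,\tilde g_X. \tag{9}$$

*Step 1: the last block is small.* If $X$ lies in a tube, then $\|X\|=O(R)$. Otherwise $\nabla A=0$ and $\|\nabla W\|=O(1)$, so (9) gives $\mu\|\nabla\Psi_0\|=O(1/K)$. Since $\|\nabla\Psi_0\|\ge\delta\|X-X_0\|/R^2$, we get $\|X\|=O(R^2)$. In both cases,
$$\|\kappa X\|=O(K^{-2}).$$

*Step 2: the noise on $z$.* By (8), $a=A+O(1/K)$ and $\|z\|=O(1/K)$. Together with Step 1 and item 1 of $\mathcal E$, this gives
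$$\|\tilde g_z-(Ab+b'')\|=O(1/K).$$
Item 3 of $\mathcal E$ then implies
$$\|\tilde g_z\|^2=\vartheta(\beta+A^2)+O(1/K),\qquad \langle b',\tilde g_z\rangle=\varrho\vartheta A+O(1/K). \tag{10}$$

*Step 3: the reaction on $a$.* By Step 1 and items 1 and 2 of $\mathcal E$, we have $\tilde g_a=\langle b',z\rangle+O(K^{-2})$. Using (8) and (10),
$$\tilde g_a=\frac{\varrho\vartheta\,wA}{K}+O(K^{-2}). \tag{11}$$

*Step 4: the resulting field.* Substitute (10) and (11) into (9). By (4), the main terms add up to $\mu(\nabla\Psi+u\nabla w)$.

The error terms are scalar multiples of $\nabla w$ and of $\nabla A=\nabla u/(576A)$, with coefficients $O(K^{-2})$. Dividing by $\mu$, we find real numbers $\eta,\eta'=O(1/K)$ such that
$$\|V_{\eta,\eta'}(X)\|=\frac{\kappa\|\tilde g_X\|}{\mu}=O\Big(\frac1{KR^2}\Big).$$
For large $K$, Theorem 2.1(c) applies and proves the lemma. ∎

We now fix an integer $K$ for which both lemmas hold. From here on, constants may depend on $K$.

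**Lemma 3.4.** There is a constant $C_1=C_1(\Lambda,\beta,\varrho)$ such that $f\in\mathcal F_n$ whenever $C_1\sigma R^9\le1$.

**Proof.** View $\Psi-\Psi_0$, $A$, $W$ and $1/w$ as functions of $x$. They are smooth and bounded. By Theorem 2.1(a), their derivatives of order $j\le3$ are $O((R/\kappa)^j)=O(R^9)$. The quadratic $\Psi_0$ has derivatives $O(\kappa^{-2})=O(R^4)$ on $\mathcal B$. Since $|a|,\|z\|\le1$ on $\mathcal B$, the product rule bounds the first three derivatives of (5) by $O(R^9)$. ∎

## 4 Final Analysis

### 4.1 Proof of Theorem 1.4

We need the following folklore bound. A *vertex query* reveals the edges at one vertex.

**Lemma 4.1.** Let the graph be a uniformly random directed Hamiltonian path on $M$ vertices that starts at $0$. An algorithm making $T\le M/4$ vertex queries hits the last vertex with probability at most $2T/M$.

**Proof.** Suppose that $j<T$ queries have missed the last vertex. The revealed edges split the vertices into at least $M-2j$ directed segments. Every ordering of these segments that starts with the segment of $0$ is consistent with the answers, and all are equally likely. The last vertex is thus uniform among the endpoints of at least $M-2j-1\ge M/2$ segments. The next query hits it with probability at most $2/M$. ∎

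**Proof of Theorem 1.4.** Set $R=(C_1\sigma)^{-1/9}$. Choose $\sigma_0\le1/2$ so that $R/4\ge\sigma^{-1/10}$ for all $\sigma\le\sigma_0$.

As codewords, take a maximal $4$-separated subset of the ball of radius $R$ in $\mathbb R^m$ that contains $0$. Balls of radius $4$ around the codewords cover that ball. Since $m\ge n/6$, the number of codewords satisfies
$$M\ge(R/4)^m\ge\sigma^{-n/60}.$$
Draw a random Hamiltonian path on them as in Lemma 4.1, and define $f$ through (5). By Lemma 3.4, $f\in\mathcal F_n$.

Consider an algorithm that makes $Q\le\sigma^{-n/120}$ queries to $f$. We simulate it after drawing $D$ and $e$ independently of the path. By Theorem 2.1(b), each of its queries can be answered with two vertex queries. At the end, we query the candidates of its output.

Suppose that $\mathcal E$ holds and the output is a $\frac{\sigma}{4K^2}$-solution. By Lemma 3.3, one of these candidates is the last vertex, which is the only End-of-Line solution. For large $n$, Lemmas 3.1 and 4.1 therefore bound the success probability by
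$$\Pr[\mathcal E^c]+\frac{2(2Q+2)}M\le O(\exp(-\Omega(n)))+8\sigma^{n/120}.$$
This is at most $\exp(-cn)$ for a small constant $c\le1/(4K^2)$ and all $n\ge n_0$. By averaging, the same bound holds for some fixed path, and hence for some fixed $f$. ∎

### 4.2 Proof of Theorem 1.5

Take an End-of-Line instance on $\{0,1\}^\ell$ given by circuits. We may assume that $\ell$ is large. There are binary linear codes of length $m=\Theta(\ell)$ that can be encoded, and decoded from $\zeta m$ errors, in polynomial time, for an absolute constant $\zeta>0$ [Jus72].

Fix an integer $R\ge4/\sqrt\zeta$, and let $c_v$ be the encoding of $v$ multiplied by $R/\sqrt m$. Then $c_0=0$ and $\|c_v\|\le R$. Distinct codewords are at distance at least $R\sqrt{2\zeta}\ge4$.

If a vector is within $3/2$ of $c_v$, rounding its coordinates gives at most $9m/R^2<\zeta m$ wrong bits. So candidates can be found in polynomial time, with slack for numerical error.

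Put $n=5m$, and decrease $\sigma_0$ so that $C_1\sigma_0R^9\le1$. Choose $\delta$ and the multiple in $k$ to be rational, and take
$$s(t)=\frac{\exp(-1/t)}{\exp(-1/t)+\exp(-1/(1-t))}\qquad(0<t<1).$$
Then $f\in\mathcal F_n$. By Theorem 2.1(b) and the explicit formulas, $f$ and $\nabla f$ can be evaluated to any precision in polynomial time.

Sample $D$ and $e$, run the assumed algorithm, and test the candidates of its output. By Lemmas 3.1 and 3.3, one of them solves End-of-Line with probability at least $1/\operatorname{poly}(n)-\exp(-\Omega(n))$. Solutions can be verified, so polynomially many repetitions succeed with high probability. ∎

### 4.3 Proof of Proposition 1.6

In both cases we can write $F=-\nabla\tilde f+g$, where $\|g\|\le\varepsilon/4$ and the first two derivatives of $\tilde f$ are bounded by $2$ on $\mathcal B$. If $D$ is symmetric, take $\tilde f=f-\frac12x^\top Dx-\langle e,x\rangle$ and $g=0$. Otherwise take $\tilde f=f$.

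We use the Frank–Wolfe step, as in [LJ16]. While $\operatorname{gap}_F(x)>\varepsilon$, put $y=F(x)/\|F(x)\|$ and move to $x^+=x+\lambda(y-x)$, with $\lambda=\varepsilon/16$. Since $\|y-x\|\le2$,
$$\tilde f(x^+)\le\tilde f(x)-\lambda\Big(\varepsilon-\frac\varepsilon2\Big)+4\lambda^2=\tilde f(x)-\frac{\varepsilon^2}{64}.$$
The function $\tilde f$ varies by at most $4$ on $\mathcal B$. So the method stops after at most $256/\varepsilon^2$ steps. ∎
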